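# Dimension-Free Rate Loss of Progressive Compression with Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A progressive code describes a data point by one stream whose prefixes give increasingly accurate reconstructions. Classical theorems show that requiring this property, or hiding the decoder's side information from the encoder, costs at most half a bit per ambient dimension. These bounds are vacuous in learned compression, where the whole rate is far smaller. We determine the dimension-free cost exactly. Every source has a progressive code, blind to the side information, that stays within a factor $\alpha$ of the optimal rate and a factor $\beta$ of the target distortion if and only if $\beta\ge\alpha\log\frac{\alpha}{\alpha-1}$. A randomly stopped diffusion attains this curve, which passes through $\alpha=\beta=e/(e-1)$. The same curve governs the information bottleneck. We also bound the additive loss by three bits per *intrinsic* dimension. Finally, without side information, the rate loss can be removed altogether at the price of a factor $8$ in distortion.

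## 1 Introduction

Many learned representations are meant to be truncated. Nested embeddings (Kusupati et al., 2022) are one example. Diffusion models are another: transmitting less and less noisy versions of a data point gives one bitstream that serves every quality level (Ho et al., 2020; Theis et al., 2022; Yang and Mandt, 2026). A basic question is how much such a representation loses against the best code designed for a single quality level.

Gaussian sources lose nothing (Equitz and Cover, 1991), but even Gaussian mixtures can lose something (Chow and Berger, 1997). For an arbitrary source in $\mathbb R^D$ under squared error, Lastras and Berger (2001) bound the loss by $D/2$ bits. Zamir (1996) proves the same bound for the problem of Wyner and Ziv (1976), in which the decoder holds side information that the encoder cannot see. The refinements of Feng and Effros (2003) are also proportional to $D$.

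For a colour image, $D/2$ bits is $1.5$ bits per pixel, while generative codecs often operate below $0.1$. In this regime one needs a multiplicative guarantee, or an additive one in terms of intrinsic dimension. The closest earlier result is negative: Østergaard and Zamir (2011) show that, at equal distortion, the multiplicative rate loss of the Gaussian channel is unbounded. The comparison of diffusion coding with the rate–distortion function by Theis et al. (2022) concerns Gaussian sources. To our knowledge, it has been open which dimension-free guarantees hold for all sources.

### Our Contribution

We show that any slack in distortion makes the multiplicative loss bounded, and we find the exact trade-off (Theorems 1 and 4). The upper bound is attained by a diffusion with a random stopping time. The lower bound holds against all codes. We then replace the ambient dimension in the bounds of Zamir and of Lastras and Berger by an intrinsic dimension, with no logarithmic factors or regularity assumptions (Theorem 2). Without side information, a different code meets the optimal rate at every stage and loses only a constant factor in distortion (Theorem 3). Corollary 5 transfers Theorem 1 to a single data point, a learned denoiser and logarithmically many steps.

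Section 2 defines the problem and Section 3 describes the code. The results are stated in Section 4 and the upper bounds are proved in Section 5.

**Related techniques.** Our stopping distribution is the one used for randomized ski rental (Karlin et al., 1994; Purohit et al., 2018). Lemmas 7 and 8 are versions of the mutual information bounds of Haussler and Opper (1997). Aghapour and Bayraktar (2026) also bound the information in a diffusion by the rate–distortion function, in order to analyse samplers. Theorem 3 merges solutions at geometrically spaced costs, as in hierarchical clustering (Dasgupta and Long, 2005; Lin et al., 2010). Its potential argument is related to Markov type (Ball, 1992) and to the quantum union bound (Gao, 2015). Without side information, concatenating codes of geometrically growing rates as in online bidding (Chrobak et al., 2008) gives a rate factor $e$ at equal distortion. That argument neither brings the factor close to one nor handles hidden side information. For the information bottleneck, Charvin et al. (2023) characterize exact refinability and study the loss numerically.

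## 2 Preliminaries

### 2.1 Progressive Codes

A *source* is a pair $(X,S)$, where $X\in\mathbb R^D$ satisfies $\mathbb E\|X\|^2<\infty$ and $S$ is side information held by the decoder. Constant $S$ means that there is no side information. For a random variable $U$ jointly distributed with $(X,S)$, put

$$\operatorname{rate}(U)=I(X;U\mid S),\qquad \operatorname{dist}(U)=\mathbb E\|X-\mathbb E[X\mid U,S]\|^2 .$$

Our benchmark is the conditional rate–distortion function

$$R(\Delta)=\inf\{\operatorname{rate}(U):\operatorname{dist}(U)\le\Delta\},\qquad \Delta>0 .$$

It is finite, convex and nonincreasing. It describes an encoder that sees $S$ and is designed for the single target $\Delta$. The codes we study have neither advantage.

**Definition.** A *progressive code* is a sequence $U_1,\dots,U_J$ such that $S\to X\to U_J\to\dots\to U_1$ is a Markov chain. Pairs $(r_j,\Delta_j)_{j\le J}$ are *achievable* if, for every $\varepsilon>0$, some progressive code has $\operatorname{rate}(U_j)\le r_j+\varepsilon$ and $\operatorname{dist}(U_j)\le\Delta_j$ for all $j$.

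Here $r_j$ is the total rate of the first $j$ stages. Shared randomness is modelled by including it in every $U_j$. This is the standard single-letter form of the block coding problem (Wyner and Ziv, 1976; Rimoldi, 1994; Steinberg and Merhav, 2004), and we work with it directly.

**Definition.** A pair of positive numbers $(\alpha,\beta)$ is *universal* if, for every source in every dimension and all $\Delta_1>\dots>\Delta_J>0$, the pairs $(\alpha R(\Delta_j),\beta\Delta_j)_{j\le J}$ are achievable.

### 2.2 Losses and Notation

Logarithms are natural, and all random variables take values in standard Borel spaces. We use the squared loss above unless stated otherwise.

We also consider the *logarithmic loss*. There $X$ is a probability vector over $D$ labels and

$$\operatorname{dist}(U)=\mathbb E\,\mathsf{KL}\big(X\,\big\|\,\mathbb E[X\mid U,S]\big).$$

Suppose $X$ is the conditional law of a label given an input, and $S$ is constant. Then $\operatorname{dist}(U)$ is the information about the label that $U$ discards, and $R$ is the information bottleneck curve (Tishby et al., 1999).

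For the squared loss, the *intrinsic dimension at scale $\Delta$* is

$$d(\Delta)=\frac{R(\Delta/4)-R(\Delta)}{\log 2}.$$

This is the number of extra bits needed to halve the root mean squared error. It is a finite-scale form of the rate–distortion dimension (Kawabata and Dembo, 1994). Appendix A shows that $d(\Delta)\le D$ always, and that $d(\Delta)\le 4d_0+2$ when $X$ lies in a set of doubling dimension $d_0$.

## 3 Coding Scheme

The encoder generates a process $Y$ from $X$, using randomness independent of $(X,S)$.

- For the squared loss, $Y_t=tX+B_t/\sqrt2$, where $B$ is a Brownian motion in $\mathbb R^D$. Up to scaling and a change of time, this is the reverse process of a diffusion model.
- For the logarithmic loss, $Y$ records independent labels drawn from $X$ at the arrival times of a unit-rate Poisson process.

Write $Y_{[0,t]}$ for the path up to time $t$, and set

$$I(t)=\operatorname{rate}(Y_{[0,t]}),\qquad m(t)=\operatorname{dist}(Y_{[0,t]}).$$

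For $\alpha>1$ define

$$\theta=\log\frac{\alpha}{\alpha-1},\qquad \beta(\alpha)=\alpha\theta>1 .$$

The encoder and decoder share one independent random number $W$ with density $e^w/(e^\theta-1)$ on $[0,\theta]$. The description at quality level $\lambda\ge0$ is

$$U^\lambda=\big(W,\;Y_{[0,\lambda W]}\big).\tag{1}$$

Any nondecreasing sequence of levels gives a progressive code. The family (1) does not depend on the law of the source.

## 4 Main Results

**Theorem 1.** *Let $\alpha>1$ and $\beta=\beta(\alpha)$. For every source, under either loss, there is a nonincreasing function $\lambda(\cdot)$ such that for all $\Delta>0$,*

$$\operatorname{rate}(U^{\lambda(\Delta)})\le\alpha R(\Delta),\qquad \operatorname{dist}(U^{\lambda(\Delta)})\le\beta\Delta .$$

*In particular, $(\alpha,\beta(\alpha))$ is universal. Moreover, $\theta\lambda(\Delta)\le R(\Delta)/((\beta-1)\Delta)$.*

For example, $(2,1.39)$, $(1.1,2.64)$ and $(1.01,4.67)$ are universal, as is $\alpha=\beta=e/(e-1)\approx1.58$. Under the logarithmic loss, the theorem says that a growing list of sampled labels approximates the whole information bottleneck curve.

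When the rate is much larger than the intrinsic dimension, an additive bound is stronger. It needs no random stopping.

**Theorem 2.** *For every source and every $\Delta>0$, the time $t(\Delta)=\min\{t:m(t)\le\Delta\}$ satisfies*

$$I(t(\Delta))\le R(\Delta)+3\,d(\Delta)\log2 .$$

Thus one diffusion meets every target distortion with an excess of at most three bits per intrinsic dimension. If there is no side information, a source-dependent code has no excess rate at all.

**Theorem 3.** *For every source without side information and all $\Delta_1>\dots>\Delta_J>0$, the pairs $(R(\Delta_j),8\Delta_j)_{j\le J}$ are achievable.*

**Tightness of the bounds.** The following converse is proved in Appendix B.

**Theorem 4.**

*(a) Under either loss, every universal pair satisfies $\alpha>1$ and $\beta\ge\beta(\alpha)$. This is already forced by finite sources and $J=1$.*

*(b) The same constraint holds for sources without side information if the description must be the diffusion $Y$ stopped at an independent random time.*

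*(c) No choice of code allows the constant $3$ in Theorem 2 to be replaced by a constant below $4/3$.*

Theorems 1 and 4(a) determine the set of universal pairs. They also show that Theorem 3 fails in the presence of side information, whatever constant replaces $8$.

**A finite-step code.** Consider the squared loss, no side information and $m(0)>0$. Fix $\kappa\in(0,1]$. Let $t_0=0$, let $t_k=(1+\kappa)^{k-1}/m(0)$ for $k\ge1$, and put $\gamma_k=t_{k+1}-t_k$. Suppose we have learned denoisers $f_k$ with errors

$$e_k^2=\mathbb E\|f_k(Y_{t_k})-\mathbb E[X\mid Y_{t_k}]\|^2 .$$

For $\alpha>1$ and $\beta=\beta(\alpha)$, define

$$K(\Delta)=1+\Big\lceil\log_{1+\kappa}\max\Big\{1,\frac{m(0)R(\Delta)}{(\beta-1)\Delta}\Big\}\Big\rceil,\qquad \varepsilon_{\rm score}^2(\Delta)=\sum_{k<K(\Delta)}\gamma_ke_k^2 .$$

**Corollary 5.** *Using shared randomness, a single sample $X$ can be encoded into one bitstream with the following property. For every $\Delta>0$, a prefix consisting of a random number $k(\Delta)\le K(\Delta)$ of diffusion steps has expected length at most*

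$$(1+\kappa)^2\alpha R(\Delta)+2\varepsilon^2_{\rm score}(\Delta)+C\,K(\Delta)\log(e/\kappa)$$

*nats, and yields mean squared error at most $\beta\Delta+\mathbb E\,e^2_{k(\Delta)}$. The constant $C$ is absolute.*

The three terms are the rate from Theorem 1, the cost of the learned score and the overhead of transmitting each step. The ambient dimension does not appear. The proof is in Appendix C.

## 5 Proofs of Theorems 1–3

The lemmas are proved in Appendix D.

### 5.1 Proof of Theorem 1

Under both losses, information accumulates at a speed equal to the current distortion.

**Lemma 6.** *The function $m$ is continuous and nonincreasing on $[0,\infty)$ and tends to $0$. Moreover, $I(t)=\int_0^tm(s)\,ds$.*

The accumulated information is also controlled by every point of the optimal curve.

**Lemma 7.** *For all $t\ge0$ and $\Delta>0$, we have $I(t)\le R(\Delta)+t\Delta$.*

Since $W$ is independent of $(X,S,Y)$, we have $\operatorname{rate}(U^\lambda)=\mathbb E\,I(\lambda W)$ and $\operatorname{dist}(U^\lambda)=\mathbb E\,m(\lambda W)$. The density of $W$ turns their weighted sum into the integral of a derivative. By Lemma 6 and the identity $e^\theta/(e^\theta-1)=\alpha$,

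$$\operatorname{rate}(U^\lambda)+\lambda\operatorname{dist}(U^\lambda)=\frac1{e^\theta-1}\int_0^\theta\frac{d}{dw}\big[e^wI(\lambda w)\big]\,dw=\alpha I(\lambda\theta).$$

Lemma 7 now gives

$$\operatorname{rate}(U^\lambda)+\lambda\operatorname{dist}(U^\lambda)\le\alpha R(\Delta)+\lambda\beta\Delta .\tag{2}$$

By Lemma 6 and dominated convergence, $\operatorname{dist}(U^\lambda)$ is continuous and nonincreasing in $\lambda$, with limit $0$. Let $\lambda=\lambda(\Delta)$ be the smallest level at which it is at most $\beta\Delta$. This level is nonincreasing in $\Delta$.

If $\lambda=0$, the rate is zero and all claims hold. Otherwise $\operatorname{dist}(U^\lambda)=\beta\Delta$, and (2) gives $\operatorname{rate}(U^\lambda)\le\alpha R(\Delta)$. For the last claim, the density of $W$ increases while $m$ does not. Chebyshev's integral inequality and Lemma 7 therefore give

$$\beta\Delta=\mathbb E\,m(\lambda W)\le\frac1\theta\int_0^\theta m(\lambda w)\,dw=\frac{I(\lambda\theta)}{\lambda\theta}\le\Delta+\frac{R(\Delta)}{\lambda\theta}.$$

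Rearranging completes the proof. ∎

### 5.2 Proof of Theorem 2

For the squared loss, Lemma 7 can be reversed by running the diffusion four times longer.

**Lemma 8.** *For all $\lambda\ge0$, we have $I(4\lambda)\ge\inf_{\Delta'>0}\{R(\Delta')+\lambda\Delta'\}$.*

Write $t=t(\Delta)$, $\delta=R(\Delta/4)-R(\Delta)$ and $\lambda=4\delta/(3\Delta)$. The chord of $R$ over $[\Delta/4,\Delta]$ has slope $-\lambda$. For $\Delta'$ outside this interval, convexity gives $R(\Delta')+\lambda\Delta'\ge R(\Delta)+\lambda\Delta$. For $\Delta'$ inside it, monotonicity gives $R(\Delta')+\lambda\Delta'\ge R(\Delta)+\lambda\Delta/4$. Hence Lemma 8 yields

$$I(4\lambda)\ge R(\Delta)+\delta/3 .\tag{3}$$

Lemma 7 at distortion $\Delta/4$ yields

$$I(t)\le R(\Delta)+\delta+t\Delta/4 .\tag{4}$$

We claim that $t\Delta\le8\delta$. If $t\le4\lambda$, this follows from $4\lambda\Delta=16\delta/3$. Otherwise $m\ge\Delta$ on $[4\lambda,t]$, so Lemma 6, (3) and (4) give

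$$t\Delta-\frac{16\delta}3\le I(t)-I(4\lambda)\le\frac{2\delta}3+\frac{t\Delta}4 .$$

This is again $t\Delta\le8\delta$. Substituting into (4) gives $I(t)\le R(\Delta)+3\delta$. ∎

### 5.3 Proof of Theorem 3

We build the code from fine to coarse. Between stages we resample from the posterior, so that each quantizer receives an input with exactly the source law $\mu$.

**Construction.** Fix $\varepsilon>0$. Let $p=1/50$, $r=1+p/2$ and $\delta_i=r^i\Delta_J$ for $i\ge0$. For each $i$, choose a channel $Q_i$ which, on input law $\mu$, has distortion at most $\delta_i$ and rate at most $R(\delta_i)+\varepsilon$. Let $c_i(v)$ be the posterior mean of its input given the output $v$.

Declare each index *active* independently with probability $p$, and let $\omega$ be the active set. Starting from $X_0=X$, do the following for $i=0,1,\dots$

1. Draw $V_i\sim Q_i(\cdot\mid X_i)$.
2. If $i$ is active, draw $X_{i+1}$ from the posterior of the input of $Q_i$ given $V_i$, under the prior $\mu$. Otherwise set $X_{i+1}=X_i$.

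Conditionally on $\omega$, every $X_i$ has law $\mu$.

For the target $\Delta_j$, let $\ell_j$ be the first index with $\delta_{\ell_j}\ge\Delta_j$, and let $\tau_j$ be the first active index that is at least $\ell_j$. Put $U_j=(\omega,V_{\tau_j})$. Given $\omega$, the variable $X$ followed by the outputs at active indices is a Markov chain. Since $\tau_J\le\dots\le\tau_1$, the $U_j$ form a progressive code.

Fix $j$ and drop it from the notation. By data processing,

$$\operatorname{rate}(U)=I(X;V_\tau\mid\omega)\le I(X_\tau;V_\tau\mid\omega)\le\mathbb E\,R(\delta_\tau)+\varepsilon\le R(\Delta)+\varepsilon .$$

**Distortion.** Work in $L^2(\mu;\mathbb R^D)$, and let $x$ denote the identity map. With $V$ the output of $Q_i$ on input $X\sim\mu$, define the operator $A_i$ by

$$(A_ig)(X)=g(X)-\mathbb E\big[\,\mathbb E[g(X)\mid V]\;\big|\;X\big].$$

It is self-adjoint and satisfies $0\preceq A_i\preceq\mathrm{Id}$. Consequently,

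$$\|A_ig\|^2\le\langle g,A_ig\rangle,\qquad \langle x,A_ix\rangle=\mathbb E\|X-c_i(V)\|^2\le\delta_i .\tag{5}$$

Define $w_i$ by $w_i(X_i)=X_i-\mathbb E[X\mid X_i]$, where the expectation also averages over $\omega$. The next lemma bounds the error accumulated by resampling.

**Lemma 9.** *For every $\ell\ge0$, we have $2\langle x,w_\ell\rangle+\|w_\ell\|^2\le4(1+p)\delta_\ell$.*

The index $\tau$ is independent of $(X,X_\ell)$, and $X_\tau=X_\ell$. Given $\tau=i$, the reconstruction $c_i(V_i)$ therefore has mean squared error

$$\|x\|^2-2\langle x-w_\ell,\;x-A_ix\rangle+\langle x,\;x-A_ix\rangle=2\langle x,w_\ell\rangle+\langle x,A_ix\rangle-2\langle w_\ell,A_ix\rangle .$$

Average over $\tau$ and put $z=\mathbb E[A_\tau x]$. We have $-2\langle w_\ell,z\rangle\le\|w_\ell\|^2+\|z\|^2$, and (5) gives $\|z\|\le\mathbb E\sqrt{\delta_\tau}$. By Lemma 9,

$$\operatorname{dist}(U)\le4(1+p)\delta_\ell+\mathbb E\,\delta_\tau+\big(\mathbb E\sqrt{\delta_\tau}\big)^2 .$$

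The variable $\tau-\ell$ is geometric and $\sqrt r\le1+p/4$, so

$$\mathbb E\,\delta_\tau=\frac{p\,\delta_\ell}{1-(1-p)r}\le2\delta_\ell,\qquad \mathbb E\sqrt{\delta_\tau}=\frac{p\sqrt{\delta_\ell}}{1-(1-p)\sqrt r}\le\frac43\sqrt{\delta_\ell}.$$

Finally $\delta_\ell\le r\Delta$, which gives $\operatorname{dist}(U)\le1.01\,(4.08+2+16/9)\,\Delta<8\Delta$. ∎

## 6 Conclusion & Future Work

We have determined the worst-case multiplicative cost of progressive coding with side information hidden from the encoder, under both squared and logarithmic loss. For squared loss, a randomly stopped diffusion is optimal in this sense. The worst-case additive cost is linear in the intrinsic dimension.

Three questions remain. We locate the best constant in Theorem 2 only between $4/3$ and $3$. Without side information, our lower bound applies only to stopped diffusions, and we do not expect the factor $8$ in Theorem 3 to be optimal. Finally, Corollary 5 bounds the number of bits and denoiser calls, but not the running time of channel simulation.

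## References

- A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.
- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.
- H. Charvin, N. Catenacci Volpi and D. Polani. Exact and soft successive refinement of the information bottleneck. *Entropy*, 2023.
- J. Chow and T. Berger. Failure of successive refinement for symmetric Gaussian mixtures. *IEEE Trans. Inf. Theory*, 1997.
- M. Chrobak, C. Kenyon, J. Noga and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- S. Dasgupta and P. Long. Performance guarantees for hierarchical clustering. *J. Comput. Syst. Sci.*, 2005.
- W. Equitz and T. Cover. Successive refinement of information. *IEEE Trans. Inf. Theory*, 1991.
- H. Feng and M. Effros. Improved bounds for the rate loss of multiresolution source codes. *IEEE Trans. Inf. Theory*, 2003.
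- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- A. Karlin, M. Manasse, L. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
- T. Kawabata and A. Dembo. The rate-distortion dimension of sets and measures. *IEEE Trans. Inf. Theory*, 1994.
- A. Kusupati et al. Matryoshka representation learning. *NeurIPS*, 2022.
- L. Lastras and T. Berger. All sources are nearly successively refinable. *IEEE Trans. Inf. Theory*, 2001.
- C. T. Li. Channel simulation: theory and applications to lossy compression and differential privacy. *Found. Trends Commun. Inf. Theory*, 2024.
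- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- G. Lin, C. Nagarajan, R. Rajaraman and D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.
- J. Østergaard and R. Zamir. Incremental refinement using a Gaussian test channel. *ISIT*, 2011.
- P. Potaptchik, I. Azangulov and G. Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046, 2024.
- M. Purohit, Z. Svitkina and R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.
- B. Rimoldi. Successive refinement of information: characterization of the achievable rates. *IEEE Trans. Inf. Theory*, 1994.
- Y. Steinberg and N. Merhav. On successive refinement for the Wyner–Ziv problem. *IEEE Trans. Inf. Theory*, 2004.
- L. Theis, T. Salimans, M. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
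- N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. *Allerton*, 1999.
- A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.
- Y. Yang and S. Mandt. Advances in diffusion-based generative compression. arXiv:2601.18932, 2026.
- R. Zamir. The rate loss in the Wyner–Ziv problem. *IEEE Trans. Inf. Theory*, 1996.

## A Bounds on the Intrinsic Dimension

Let $\operatorname{dist}(U)\le\Delta$ and $\hat X=\mathbb E[X\mid U,S]$. To bound $d(\Delta)$, we append a variable $V$ with $\operatorname{dist}((U,V))\le\Delta/4$ and bound the added rate $I(X;V\mid U,S)$.

**Ambient dimension.** Take $V=X-\hat X+G$ with independent $G\sim\mathcal N(0,\frac{\Delta}{3D}\mathrm{Id})$. The capacity formula for the Gaussian channel bounds the added rate by $\frac D2\log4$. The estimate $\hat X+\frac34V$ has error at most $\Delta/16+3\Delta/16$. Hence $d(\Delta)\le D$.

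**Doubling dimension.** Suppose $X\in M$, and the intersection of $M$ with any ball can be covered by $2^{d_0}$ balls of half the radius. Take a maximal subset of $M$ whose pairwise distances exceed $\sqrt\Delta/2$. Let $V$ be its point nearest to $X$, so that $\|X-V\|^2\le\Delta/4$.

Let $j\ge0$ be the least integer with $\|X-\hat X\|\le2^j\sqrt\Delta$. Then $j\le\|X-\hat X\|^2/\Delta$, so $\mathbb Ej\le1$. Unary coding shows that $j$ has entropy at most two bits.

Given $j$ and $\hat X$, the point $V$ lies in a known ball of radius $2^{j+1}\sqrt\Delta$. Halving the radius $j+3$ times shows that there are at most $2^{d_0(j+3)}$ candidates. Thus $H(V\mid U,S)$ is at most $4d_0+2$ bits, and $d(\Delta)\le4d_0+2$.

## B Proof of Theorem 4

### B.1 A Source with a Hidden List

The decoder will know that $X$ belongs to a list whose length is unknown to the encoder. Fix an integer $n\ge2$ and let $D=2^{3n^2}$. Let $\Theta$ be exponential with mean $n$, and put

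$$N=2^{\min\{\lfloor\Theta/\log2\rfloor,\;n^2\}} .$$

Draw $V_1,\dots,V_N$ independently and uniformly from the standard basis of $\mathbb R^D$. Let $\iota$ be uniform on $\{1,\dots,N\}$, and set $X=V_\iota$ and $S=(N,V_1,\dots,V_N)$.

Then $X$ is uniform on the basis and independent of $\Theta$. The list has a repeated entry with probability at most $2^{-n^2}$. We also have

$$\log N\le\Theta,\qquad \mathbb E[\Theta-\log N]\le\log2+n2^{-n}\le2 .\tag{6}$$

**Lemma 10.** *Let $\rho(\Delta)=1-\Delta+\Delta\log\Delta$. For fixed $\Delta\in(0,1)$ and all large $n$,*

$$R(\Delta)\le n\rho(\Delta)+1 .\tag{7}$$

*On the other hand, every $U$ with $S\to X\to U$ satisfies*

$$\operatorname{rate}(U)+n\operatorname{dist}(U)\ge n-8-2\log n .\tag{8}$$

*Proof.* For (7), let $s=n\log(1/\Delta)$ and take $n$ so large that $s<n^2\log2$. An encoder that sees $S$ sends $X$ if $\log N\le s$, and nothing otherwise. Its distortion is at most $\mathbb P(\Theta>s)=\Delta$. Its rate is at most

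$$\mathbb E[\log N;\ \log N\le s]\le\mathbb E[\Theta;\ \Theta\le s+\log2]\le n\rho(\Delta)+1 .$$

For (8), we may generate $U$ from $X$ with independent randomness, so that $(X,U)$ is independent of $\Theta$. Define

$$g_U(v)=D\,\mathbb P(X=v\mid U),\qquad F=g_U(X),\qquad Z=\frac1N\sum_{i=1}^Ng_U(V_i),\qquad b=\log\max\{F,1\}.$$

With respect to the marginal law of $U$, its conditional law given $X$ has density $F$, and its conditional law given $S$ has density $Z$. It follows that

$$\operatorname{rate}(U)=\mathbb E\log(F/Z),\qquad \mathbb E[1/F]\le1,\qquad \mathbb P(Z\le1/n)\le1/n .$$

*Rate.* Given $(\Theta,\iota,X,U)$, the other list entries are uniform, and $g_U$ has mean one under the uniform law. Hence the conditional mean of $Z$ is at most $1+F/N$. Jensen's inequality gives

$$\operatorname{rate}(U)\ge-\mathbb E\log\Big(\frac1F+\frac1N\Big)\ge\mathbb E\log\min\{F,N\}-\log2 .$$

Pointwise, $\log\min\{F,N\}\ge\min\{b,\Theta\}-(\Theta-\log N)-1/F$. Using (6) and the independence of $b$ and $\Theta$, we get

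$$\operatorname{rate}(U)\ge\mathbb E\min\{b,\Theta\}-4=n-n\,\mathbb Ee^{-b/n}-4 .\tag{9}$$

*Distortion.* Let $X'$ be a conditionally independent copy of $X$ given $(U,S)$. By orthonormality, $\operatorname{dist}(U)=1-\mathbb P(X'=X)$. The posterior probability of the true index $\iota$ is $F/(NZ)$. Allowing for repeated entries,

$$\mathbb P(X'=X)\le\mathbb E\frac F{NZ}+2^{-n^2}.$$

The ratio $F/(NZ)$ is at most one, and it is at most $1/n$ when $Z>1/n$ and $F\le N/n^2$. Therefore

$$\operatorname{dist}(U)\ge\mathbb P(F\le N/n^2)-2/n-2^{-n^2}.$$

If $b+\log(2n^2)\le\Theta\le n^2\log2$, then $N\ge e^\Theta/2\ge n^2F$. This event has probability at least $\mathbb Ee^{-b/n}-\log(2n^2)/n-2^{-n}$. Hence

$$n\operatorname{dist}(U)\ge n\,\mathbb Ee^{-b/n}-\log(2n^2)-3 .\tag{10}$$

Adding (9) and (10) proves (8). ∎

### B.2 Deducing the Theorem

**(a)** Suppose $(\alpha,\beta)$ is universal for the squared loss. Apply (7) and (8), divide by $n$, and let $n\to\infty$. This gives

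$$1-\beta\Delta\le\alpha\rho(\Delta)\qquad\text{for all }\Delta\in(0,1).\tag{11}$$

At $\Delta=e^{-\beta/\alpha}$, this reads $1\le\alpha(1-e^{-\beta/\alpha})$. That forces $\alpha>1$ and $\beta\ge\beta(\alpha)$.

For the logarithmic loss, replace $X$ by the probability vector $\tilde X=\frac{1-\eta}D\mathbf 1+\eta X$, where $\eta=1/(nD)$. Rates are unchanged. All entries of $\tilde X$ and of its conditional means lie in $[(1-1/n)/D,\,(1+1/n)/D]$.

The divergence $\mathsf{KL}$ is the Bregman divergence of $\sum_iq_i\log q_i$, whose Hessian is $\operatorname{diag}(1/q_i)$. So, uniformly in $U$, the logarithmic distortion for $\tilde X$ is $(1+O(1/n))\,D\eta^2/2$ times the squared distortion for $X$. Rescaling distortions by $D\eta^2/2$ and using the continuity of $\rho$ gives (11) again.

**(b)** Let $h_N(t)$ be the value of $I(t)+n\,m(t)$ for a source that is uniform on $N$ orthonormal vectors and has no side information. In the list source, the conditional value of this quantity given $S$ is $h_N(t)$ if there is no repeated entry, and is at most $n^2+n$ otherwise. Thus (8) gives $\mathbb E\,h_N(t)\ge n-9-2\log n$ for every $t$.

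Assign to each possible value of $N$ its own set of $N$ basis vectors, with the sets disjoint. Draw $N$ as before, and let $X^\circ$ be uniform on the corresponding set, with no side information. Since $N$ is a function of $X^\circ$, conditioning on $N$ can only decrease $I(t)$ and $m(t)$. So $X^\circ$ satisfies

$$I(t)+n\,m(t)\ge n-9-2\log n$$

for every $t$, and hence also on average over any independent stopping time.

The code that sends $N$, and then sends $X^\circ$ if $\log N\le n\log(1/\Delta)$, shows that $R(\Delta)\le n\rho(\Delta)+1+\log(n^2+1)$ for large $n$. These two bounds give (11).

**(c)** Fix $\Delta\in(0,1)$ and consider the list source. Apply Theorem 1 with $\alpha=1/(1-\Delta)$, for which $\beta(\alpha)=\alpha\log(1/\Delta)$. By (8), $\alpha R(\Delta)+n\beta(\alpha)\Delta\ge n-o(n)$. Together with (7), this shows that $R(\Delta)/n\to\rho(\Delta)$.

By (8), any progressive code needs rate $n(1-\Delta)-o(n)$ to reach distortion $\Delta$. Its excess rate is therefore at least $n\Delta\log(1/\Delta)-o(n)$. Meanwhile,

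$$\frac{d(\Delta)\log2}{n}\longrightarrow\rho(\Delta/4)-\rho(\Delta)=\frac34\Delta\log\frac1\Delta+\frac{3-\log4}{4}\,\Delta .$$

The ratio of $\Delta\log(1/\Delta)$ to this limit tends to $4/3$ as $\Delta\to0$. ∎

## C Proof of Corollary 5

We use the Poisson functional representation (Li and El Gamal, 2018; see Li, 2024, for general reference measures). Suppose that both parties know a distribution $Q$ and share randomness, and that the encoder knows $P\ll Q$. Then the encoder can select a positive integer $N$ from which the decoder obtains an exact sample of $P$, with $\mathbb E\log N\le\mathsf{KL}(P\|Q)+O(1)$.

The Elias delta code is prefix-free and spends at most $\log N+2\log(1+\log N)+O(1)$ nats on $N$. The expected length is therefore at most

$$(1+\kappa)\,\mathsf{KL}(P\|Q)+O(\log(e/\kappa)).\tag{12}$$

As in Ho et al. (2020) and Theis et al. (2022), step $k$ transmits $Y_{t_{k+1}}-Y_{t_k}$ in this way, using fresh shared randomness and

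$$P=\mathcal N\big(\gamma_kX,\tfrac{\gamma_k}2\mathrm{Id}\big),\qquad Q=\mathcal N\big(\gamma_kf_k(Y_{t_k}),\tfrac{\gamma_k}2\mathrm{Id}\big).$$

The reference $Q$ is the DDPM transition, which freezes the estimated posterior mean during a step. We account for it by orthogonality and summation over a geometric grid, as in the sampling analysis of Potaptchik et al. (2024). Orthogonality gives

$$\mathbb E\,\mathsf{KL}(P\|Q)=\gamma_k\,\mathbb E\|X-f_k(Y_{t_k})\|^2=\gamma_k\big(m(t_k)+e_k^2\big).$$

Let $T=\lambda(\Delta)W$, and let $k(\Delta)$ be the first index with $t_k\ge T$. It depends only on $W$ and is nonincreasing in $\Delta$. The last claim of Theorem 1 gives $k(\Delta)\le K(\Delta)$.

We have $\gamma_0m(0)=1$, and $\gamma_k\le(1+\kappa)\gamma_{k-1}$ for $k\ge1$. Since $m$ is nonincreasing,

$$\sum_{k<k(\Delta)}\gamma_km(t_k)\le1+(1+\kappa)\sum_{1\le k<k(\Delta)}\int_{t_{k-1}}^{t_k}m(s)\,ds\le1+(1+\kappa)I(T).$$

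Theorem 1 gives $\mathbb E\,I(T)\le\alpha R(\Delta)$, so summing (12) proves the length bound. The decoder outputs $f_{k(\Delta)}(Y_{t_{k(\Delta)}})$, whose mean squared error is at most $\mathbb E\,m(T)+\mathbb E\,e^2_{k(\Delta)}\le\beta\Delta+\mathbb E\,e^2_{k(\Delta)}$. ∎

## D Proofs of Lemmas

**Proof of Lemma 6.** Consider first the squared loss. The endpoint $Y_t$ is a sufficient statistic for $X$, and it is a Gaussian observation with signal-to-noise ratio $s=2t$. Guo et al. (2005) prove that, for any input with finite second moment and standard Gaussian $G$,

$$\frac d{ds}I(X;\sqrt sX+G)=\frac12\,\mathbb E\big\|X-\mathbb E[X\mid\sqrt sX+G]\big\|^2\qquad(s\ge0).$$

The right side is nonincreasing in $s$, and a monotone derivative is continuous. Apply this to the conditional law of $X$ given $S$ and average, using dominated convergence. This proves continuity, monotonicity and the integral formula. The estimator $Y_t/t$ shows that $m(t)\le D/(2t)\to0$.

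For the logarithmic loss, let $L_1,L_2,\dots$ be the labels. Put $a_k=I(X;L_{1:k}\mid S)$ and $M_k=\mathbb E[X\mid L_{1:k},S]$. The conditional law of $L_{k+1}$ given $(L_{1:k},S)$ is $M_k$. By the chain rule,

$$b_k:=a_{k+1}-a_k=\mathbb E\,\mathsf{KL}(X\|M_k)=\mathbb E\,h(M_k)-\mathbb E\,h(X),$$

where $h$ is the entropy of a probability vector. The sequence $M_k$ is a martingale. It converges to $X$, because the labels determine $X$ by the law of large numbers. Since $h$ is concave, continuous and bounded, $b_k$ decreases to zero.

With $N_t$ Poisson of mean $t$, we have $I(t)=\mathbb E\,a_{N_t}$ and $m(t)=\mathbb E\,b_{N_t}$. So $m$ is continuous and decreases to zero. Differentiating the Poisson series gives $I'(t)=\mathbb E[a_{N_t+1}-a_{N_t}]=m(t)$. ∎

**Proof of Lemma 7.** Take any $U$ with $\operatorname{dist}(U)\le\Delta$, and generate $Y$ conditionally independently of $(U,S)$ given $X$. Then

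$$I(t)\le I(X;U,Y_{[0,t]}\mid S)=\operatorname{rate}(U)+I(X;Y_{[0,t]}\mid U,S).$$

Apply Lemma 6 to the source with side information $(U,S)$. Its distortion at time zero is at most $\Delta$, so the last term is at most $t\Delta$. Now take the infimum over $U$. ∎

**Proof of Lemma 8.** The case $\lambda=0$ is trivial. Let $t=4\lambda>0$, and assume first that $S$ is constant and $X\sim\mu$. Let $p_x$ be the density of $\mathcal N(tx,\frac t2\mathrm{Id})$, and put

$$\bar p(y)=\int p_x(y)\,\mu(dx),\qquad g(y)=\int\sqrt{p_x(y)}\,\mu(dx),\qquad z(x)=\int e^{-\lambda\|x-u\|^2}\mu(du).$$

A Gaussian integral gives $\int\sqrt{p_xp_u}=e^{-\lambda\|x-u\|^2}$. Hence $z(X)=\mathbb E\big[g(Y_t)/\sqrt{p_X(Y_t)}\;\big|\;X\big]$. Two applications of Jensen's inequality give

$$I(t)+\mathbb E\log z(X)\ge\mathbb E\log\frac{\sqrt{p_X(Y_t)}\,g(Y_t)}{\bar p(Y_t)}\ge-\log\mathbb E\frac{\bar p(Y_t)}{\sqrt{p_X(Y_t)}\,g(Y_t)}=-\log\int\bar p=0 .$$

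All these logarithms are integrable because $X$ has a finite second moment.

Now draw $U$ given $X=x$ from the law $P_x(du)=e^{-\lambda\|x-u\|^2}\mu(du)/z(x)$. Then

$$\operatorname{rate}(U)+\lambda\operatorname{dist}(U)\le\mathbb E\,\mathsf{KL}(P_X\|\mu)+\lambda\,\mathbb E\|X-U\|^2=-\mathbb E\log z(X)\le I(t).$$

For general $S$, use the conditional law of $X$ given $S$ in place of $\mu$ and average. The resulting $U$ depends on $S$, which the definition of $R$ permits. ∎

**Proof of Lemma 9.** After averaging over $\omega$, the sequence $(X_i)$ is a Markov chain. Its $i$-th transition operator is $\mathrm{Id}-pA_i$, which is reversible with respect to $\mu$. Therefore $x-w_{i+1}=(\mathrm{Id}-pA_i)(x-w_i)$, that is,

$$w_0=0,\qquad w_{i+1}=w_i+pA_i(x-w_i).$$

Put $\Phi_i=2\langle x,w_i\rangle+\|w_i\|^2$, $a=\langle x,A_ix\rangle$ and $b=\langle w_i,A_iw_i\rangle\ge0$. By self-adjointness and (5),

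$$\Phi_{i+1}-\Phi_i=2p\,\langle x+w_i,\;A_i(x-w_i)\rangle+p^2\|A_i(x-w_i)\|^2\le2p(a-b)+2p^2(a+b)\le2p(1+p)\delta_i .$$

Since $\Phi_0=0$ and $\sum_{i<\ell}\delta_i\le\delta_\ell/(r-1)=2\delta_\ell/p$, summing over $i<\ell$ gives $\Phi_\ell\le4(1+p)\delta_\ell$. ∎
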